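\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{Lem}{\underline{Lemma}}
\newtheorem{Thm}{\underline{Theorem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\fm}{\mathfrak{m}}

\begin{document}
\title{Limits of Multilayer Perceptrons and Efficient Estimation with Unknown Architecture and Unbounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-determinant cost gives an efficient estimator of a multilayer perceptron (MLP) when the architecture is known and the weights are bounded. Without a bound, a network of fixed size can approach functions that it does not compute. We determine these functions at every depth: on each piece of a finite partition of the input space, diverging weights create products and exponentials, and nothing else. We then show that, outside an explicit null set of weights, a network cannot be approached by networks with fewer units, whatever their depth and connections. Consequently a penalized log-determinant cost, minimized over unconstrained weights, finds the whole graph of the network. It estimates the weights as well as generalized least squares given the true graph and the true noise covariance.
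\end{abstract}

\section{Introduction}
We observe i.i.d.\ pairs $(Y_t,Z_t)\in\R^d\times\R^q$, $1\le t\le n$, with
\[
Y_t=f(Z_t)+\varepsilon_t ,
\]
where
\begin{itemize}
\item $Z_t$ has a density and $\E\|f(Z_t)\|^2<\infty$;
\item $\varepsilon_t$ is centered and independent of $Z_t$, with an unknown invertible covariance matrix $\Gamma_0$ and a finite moment of some order $r>2$.
\end{itemize}
A sigmoidal network $F_W$ is fitted by minimizing
\begin{equation}\label{cost}
U_n(W)=\log\det\Gamma_n(W),\qquad
\Gamma_n(W)=\frac1n\sum_{t=1}^n(Y_t-F_W(Z_t))(Y_t-F_W(Z_t))^T .
\end{equation}
Rynkiewicz \cite{R1} showed that, when $f=F_{W^0}$, this cost is asymptotically as good as generalized least squares based on $\Gamma_0$. His argument needs the true architecture and bounded weights. With bounded weights and one hidden layer, the number of units can be estimated by penalization \cite{R2}.

Unbounded weights change the problem. The likelihood ratio of a redundant model diverges \cite{F2}. The functions of a fixed architecture do not form a closed set, and close functions can have distant weights \cite{PRV}. Gori, Scarselli and Tsoi \cite{GST} exhibited limits such as products of polynomials and exponentials, and proved their list complete for a restricted class of MLP. So a deep network with few units and huge weights might imitate the true network to any accuracy, and then no amount of data would reject it.

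The identifiability theorems of Sussmann \cite{Sus}, Fefferman \cite{Fef} and Vla\v ci\'c and B\"olcskei \cite{VB} do not exclude this, because they concern exact equality of functions. Neither does the regularity of the information matrix, proved by Fukumizu \cite{F1} for one hidden layer and by Grohs and Tr\"odler \cite{GT} for several. The manifold structure obtained in \cite{BGMP} concerns one hidden layer.

We prove three results.
\begin{itemize}
\item Theorem~\ref{closure} describes the limits of networks of bounded size and given depth. They are piecewise built from $+$, $\times$, $\exp$ and $\tanh$. For analytic functions the description is an equivalence, at each depth.
\item Theorem~\ref{minimal} shows that a network outside an explicit null set is its own smallest approximation, among networks of all depths with arbitrary skip connections.
\item Theorem~\ref{stat} gives the limit of the size selected by a penalized version of (\ref{cost}), for every $f$. If $f$ is a network as in Theorem~\ref{minimal}, its graph is recovered and its weights are estimated efficiently.
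\end{itemize}
The method is to replace a diverging sequence of weights by one vector of generalized power series, and to follow the coefficients of these series through the network. Series play a similar role for border rank in algebraic complexity \cite{BCS}, and logarithmic-exponential series were used to prove non-definability results in \cite{DMM}. Recognizing hidden units by their poles is an idea of \cite{Fef}, developed in \cite{VB,GT}. We use an algebraic form of it.

\section{Poles and first derivatives of a network}
\subsection{Notation}
A network with $N$ hidden units and input $x\in\R^q$ computes
\[
u_j=\omega_j\cdot(1,x,h_1,\dots,h_N),\qquad h_j=\tanh u_j,\qquad 1\le j\le N,
\]
and each output is a linear form in $(1,x,h_1,\dots,h_N)$. We call $u_j$ the pre-activation of unit $j$. Logistic units give the same functions.

A \emph{graph} lists the connections allowed to have a nonzero weight, and it must be acyclic. Biases are always free. The depth of a unit is the largest number of units on a path ending at it, and the depth of the graph is the largest depth of a unit. The usual MLP with $L$ hidden layers is a graph of depth $L$.

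Relabelling the units does not change $F_W$. Neither does reversing the signs of all weights entering and leaving a unit. We write $[W]$ for the finite orbit of $W$ under these symmetries.

An \emph{odd ratio} is a quotient of two odd integers, of either sign. A network is \emph{non-resonant} if
\begin{itemize}
\item each unit has a nonzero outgoing weight, and a nonzero incoming weight other than its bias;
\item for $j\neq k$, the vector $\omega_j$ is not $\omega_k$ multiplied by an odd ratio.
\end{itemize}
On a graph in which every unit has an incoming and an outgoing edge, these conditions exclude only countably many proper subspaces of weights.

Let $\cB_0$ be the space of affine functions on $\R^q$, and
\begin{equation}\label{B}
\cB_\ell=\mathrm{span}\left\{g_1\cdots g_k\,\varphi^{(k)}(v):\ k\ge0,\ \ \varphi\in\{\tanh,\exp\},\ \ v,g_1,\dots,g_k\in\cB_{\ell-1}\right\}.
\end{equation}
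Taking $\varphi=\exp$ and $v=0$ shows that $\cB_\ell$ contains all products of elements of $\cB_{\ell-1}$. So these spaces increase, and their union $\cA$ is the smallest real algebra that contains the coordinates and is closed under $\exp$ and $\tanh$. Its elements are analytic on all of $\R^q$.

\subsection{Poles}
Recall that a valuation $\nu$ satisfies $\nu(gh)=\nu(g)+\nu(h)$ and $\nu(g+h)\ge\min(\nu(g),\nu(h))$, with equality when $\nu(g)\ne\nu(h)$.

\begin{Lem}\label{poles}
Let $S\subset\cA$ be finite and let $u\in S$ be nonconstant. The field $\R(x,e^{2a}:a\in S)$ has a valuation $\nu_u$ such that:
\begin{enumerate}
\item $\nu_u$ is zero on nonzero polynomials in $x$ and on every $e^{\pm2a}$, $a\in S$;
\item for $a\in S$, $\nu_u(\tanh a)=-1$ if $a$ is an odd integer multiple of $u$, and $\nu_u(\tanh a)\ge0$ otherwise;
\item if $S'\subset S$ and $u$ is not a constant plus a rational combination of elements of $S'$, then $\nu_u$ is zero on all nonzero elements of $\R(x,e^{2a}:a\in S')$.
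\end{enumerate}
\end{Lem}
\paragraph{Proof}
The functions $2(a-a(0))$, $a\in S$, generate a free abelian group. Choose a basis $b_1,\dots,b_s$ with $2(u-u(0))=kb_1$ for an integer $k\ge1$, and put $\xi_i=e^{b_i}$. Then $e^{2a}=c_a\xi^{m_a}$ with $c_a>0$ and $m_a\in\mathbb Z^s$.

We first show that $x_1,\dots,x_q,\xi_1,\dots,\xi_s$ are algebraically independent. Ax's theorem \cite[Theorem 3]{Ax} says that if analytic functions $b_1,\dots,b_{s'}$ are $\mathbb Q$-linearly independent modulo constants, then
\[
\mathrm{trdeg}_\R\,\R(b_1,\dots,b_{s'},e^{b_1},\dots,e^{b_{s'}})\ge s'+\mathrm{rank}(\partial b_i/\partial x_j).
\]
Each element of $\cA$ is built in finitely many steps. So there is a finite set $A\subset\cA$, containing the coordinates and $b_1,\dots,b_s$, such that $A\subset\R(x,e^a:a\in A)$. Extend $b_1,\dots,b_s$ to a maximal family $b_1,\dots,b_{s'}$ in $A$ that is $\mathbb Q$-linearly independent modulo constants. The rank above is $q$, and every $b_i$ is algebraic over $\R(x,e^{b_1},\dots,e^{b_{s'}})$. This last field therefore has transcendence degree at least $s'+q$, so its $s'+q$ generators are independent.

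Put $\rho=c_u^{1/k}$ and $\tau=\rho^{-1}e^{\mathrm i\pi/k}$. Define $\nu_u$ as the order of vanishing along $\xi_1=\tau$ in the field of rational functions $\mathbb C(x,\xi)$. Point 1 is clear.

For point 2, write $\tanh a=1-2/(1+c_a\xi^{m_a})$. The denominator vanishes along $\xi_1=\tau$ exactly when $m_a=(k',0,\dots,0)$ and $c_a\tau^{k'}=-1$, and the zero is then simple. Comparing moduli and arguments, the last equation means that $c_a=\rho^{k'}$ and $k'/k$ is an odd integer. Thus $a=(k'/k)u$.

In point 3, deleting the first coordinate is injective on the lattice generated by the $m_a$, $a\in S'$. So a nonzero Laurent polynomial with exponents in this lattice stays nonzero when $\xi_1$ is replaced by $\tau$. $\blacksquare$

\medskip
Below, $S$ is always the finite set of functions to which $\tanh$ or $a\mapsto e^{\pm 2a}$ is being applied. A family in $\cA$ is called \emph{separated} if its members are nonconstant and none is another multiplied by an odd ratio.

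\subsection{First derivatives}
The last assertion of the next lemma is the version for skip connections of the results of \cite{F1,GT}.

\begin{Lem}\label{indep}
\begin{enumerate}
\item If $v_1,\dots,v_N$ is separated, then $1,x_1,\dots,x_q,\tanh v_1,\dots,\tanh v_N$ are linearly independent.
\item The pre-activations of a non-resonant network are separated.
\item At a non-resonant network, the derivatives of $F_W$ with respect to the biases and the nonzero weights are linearly independent.
\end{enumerate}
\end{Lem}
\paragraph{Proof}
In the list of point 1, only $\tanh v_j$ has negative valuation for $\nu_{v_j}$. So its coefficient in any linear relation is zero, and point 1 follows.

For point 2, number the units so that edges go forward. If $u_1,\dots,u_{j-1}$ are separated, then $1,x,h_1,\dots,h_{j-1}$ are independent. The conditions on $\omega_1,\dots,\omega_j$ then say that $u_1,\dots,u_j$ are separated.

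For point 3, measure depths in the graph of nonzero weights. Let $K_\ell$ be the field generated over $\R$ by $x$ and the $e^{2u_k}$ with $k$ of depth at most $\ell$. Let $j$ have depth $\ell$. If $\ell\ge2$, it has a parent $k$ of depth $\ell-1$. Then $\nu_{u_k}(u_j)=-1$, whereas $\nu_{u_k}(u_i)\ge0$ for every $i$ of depth less than $\ell$. So $u_j$ is not a constant plus a combination of these $u_i$. This also holds for $\ell=1$, since $u_j$ is nonconstant. By Lemma~\ref{poles}, $\nu_{u_j}$ is zero on $K_{\ell-1}\setminus\{0\}$. Since $h_j$ and $1-h_j^2$ have valuations $-1$ and $-2$, we obtain:
\begin{equation}\label{li}
\text{$1$ and the $h_j,\ 1-h_j^2$ with $j$ of depth $\ell$ are linearly independent over $K_{\ell-1}$.}
\end{equation}

Denote a directional derivative in the weights by a dot, and suppose that $\dot F=0$. Let $g=\omega\cdot(1,x,h)$ be an output or a pre-activation with $\dot g=0$, and let $w_k$ be the weight of $h_k$ in $g$. Then
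\[
0=\dot\omega\cdot(1,x,h)+\sum_kw_k(1-h_k^2)\dot u_k ,
\]
where $\dot u_k\in K_{\ell-1}$ if $k$ has depth $\ell$. Applying (\ref{li}) from the largest depth downwards gives $\dot\omega=0$, and $\dot u_k=0$ for each parent $k$ of $g$. Every unit has a path to an output, so the direction is zero. $\blacksquare$

\section{Limits of networks of bounded size}
\subsection{Weights that are series}
\emph{Definable} means first-order definable, with real parameters, in the ordered real field with $\exp$. On a fixed graph, $(W,x)\mapsto F_W(x)$ is definable. We use four known facts.
\begin{itemize}
\item[(a)] This structure is model complete and o-minimal \cite{Wil}. In particular, in a definable family of subsets of $\R$ the number of connected components is bounded.
\item[(b)] For a definable $g:\R^q\to[-\infty,\infty]$ there are finitely many disjoint connected open sets, covering almost all of $\R^q$, on each of which $g$ is analytic or infinite \cite{DM}.
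\item[(c)] If a set is definable in an elementary extension, then its set of real points is definable \cite{MS}.
\item[(d)] There is an elementary extension $\T$ whose elements are the formal series $\sum_\fm c_\fm\fm$ with real coefficients and countable, reverse well-ordered support in a nontrivial ordered group of monomials. Each element is uniquely $P+v+\eta$, where $P$ contains only monomials $>1$, the constant term $v$ is real, and $\eta$ contains only monomials $<1$. Moreover $e^P$ is a monomial and
\[
e^{P+v+\eta}=e^P\,e^v\sum_{k\ge0}\eta^k/k! .
\]
This is \cite[Theorem 7]{KS} with $\kappa=\aleph_1$, combined with model completeness.
\end{itemize}
A series is \emph{finite} if $P=0$, and \emph{infinitesimal} if also $v=0$. We use the usual rules for such series. A coefficient of a product is a finite sum of products of coefficients. Infinitesimals may be substituted in a formal power series, and only finitely many terms contribute to each coefficient.

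\begin{Lem}\label{transfer}
Fix a graph with $p$ weights, a definable set $\Omega\subset\R^p$, and a definable map $g$ on a cube $Q_0\subset\R^q$. Suppose that $W_k\in\Omega$ and that $F_{W_k}\to g$ on a subset of $Q_0$ of positive measure. Then there are a cube $Q\subset Q_0$ and a vector $\bW\in\T^p$, satisfying the formula that defines $\Omega$, such that $F_\bW(z)-g(z)$ is infinitesimal for every real $z\in Q$.
\end{Lem}
\paragraph{Proof}
Put $X(W,\delta)=\{x\in Q_0:\|F_W(x)-g(x)\|\le\delta\}$. There are $\delta_k\to0$ such that the measure of $X(W_k,\delta_k)$ stays bounded away from zero for large $k$.

For $\lambda>0$ and $X\subset Q_0$, let $T_iX=\{x:x+[0,\lambda]e_i\subset X\}$. If $X$ has at most $M$ components on every line parallel to $e_i$, then $X\setminus T_iX$ has measure at most $CM\lambda$, where $C$ depends only on $Q_0$. The sets $T_{i-1}\cdots T_1X(W,\delta)$ form a definable family indexed by $(W,\delta,\lambda)$, so by (a) one $M$ serves for all of them. Hence $T_q\cdots T_1X(W_k,\delta_k)$ is nonempty for large $k$, with a small $\lambda$ independent of $k$. This means that $X(W_k,\delta_k)$ contains a cube of side $\lambda$.

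Along a subsequence, these cubes contain a common cube $Q$. The sentence
\[
\forall\delta>0\ \ \exists W\in\Omega\ \ \forall x\in Q\quad\|F_W(x)-g(x)\|\le\delta
\]
is therefore true in $\R$, and so in $\T$. Take $\delta$ infinitesimal. $\blacksquare$

\medskip
Given $\bW$, let $\K\subset\R$ be a countable field containing all its coefficients. Define $\cA^\K$ and $\cB_\ell^\K$ as before, with scalars in $\K$. These sets are countable. Call $z\in\R^q$ \emph{generic} if no nonzero element of $\cA^\K$ vanishes at $z$. By analyticity, almost every point is generic. At a generic point we may identify the number $a(z)$ with the function $a\in\cA^\K$.

\begin{Lem}\label{coef}
Let the graph have depth $L$ and let $z$ be generic. Let $\bu_i\in\T$ be the pre-activations of $\bW$ at the input $z$, with constant terms $v_i$. Then all coefficients of the $\bu_i$ and of the outputs belong to $\cB_L^\K$. They also belong to the ring $\cR$ generated by $\K$, the coordinates, all the $e^{\pm2v_i}$, and those $\tanh v_i$ for which $\bu_i$ is finite.
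\end{Lem}
\paragraph{Proof}
A coefficient of a pre-activation or of an output is a $\K$-linear combination of $1$, the coordinates, and coefficients of the $\tanh\bu_j$ that feed it. Now consider a unit of depth $\ell$ whose pre-activation $\bu=P+v+\eta$ has coefficients in $\cB^\K_{\ell-1}\cap\cR$. If $P=0$, then
\[
\tanh\bu=\sum_{k\ge0}\frac{\tanh^{(k)}(v)}{k!}\,\eta^k .
\]
If $P>0$, then $\fm=e^{-2P}$ is an infinitesimal monomial, and
\[
\tanh\bu=1+2\sum_{j\ge1}\sum_{k\ge0}\frac{(-1)^j(-2j)^k}{k!}\,e^{-2jv}\,\fm^j\eta^k .
\]
The case $P<0$ follows because $\tanh$ is odd.

Each coefficient of $\eta^k$ is a finite sum of products of $k$ coefficients of $\bu$. Also, $\tanh^{(k)}$ is a rational polynomial in $\tanh$. In all cases the coefficients of $\tanh\bu$ thus lie in $\cB_\ell^\K\cap\cR$. Induction on the depth finishes the proof. $\blacksquare$

\subsection{Description of the limits}
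It is enough to treat one output at a time.

\begin{Thm}\label{closure}
\begin{enumerate}
\item Let $f:D\to\R$ be the almost everywhere limit, on a measurable set $D\subset\R^q$, of networks with a fixed graph of depth $L$ and arbitrary weights. Then there are finitely many disjoint connected open sets $C_s$, covering almost all of $D$, and functions $a_s\in\cB_L$ such that $f=a_s$ almost everywhere on $D\cap C_s$.
\item Every element of $\cB_L$ is a locally uniform limit of MLPs with $L$ hidden layers of fixed widths.
\end{enumerate}
In particular, an analytic function on a connected open set is a limit of networks of depth $L$ and bounded size if and only if it is the restriction of an element of $\cB_L$.
\end{Thm}
\paragraph{Proof}
Let $F_{W_k}\to f$. Fix a nonprincipal ultrafilter on the indices, and let $g(x)\in[-\infty,\infty]$ be the limit of $F_{W_k}(x)$ along it. The sequence $(W_k)$ defines a point $W^*$ of the ultrapower of $\R$, and
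\[
g(x)=\inf\{y\in\R:F_{W^*}(x)<y\}.
\]
So $g$ is definable by (c), and $g=f$ almost everywhere on $D$.

Take the open sets given by (b), and discard those that meet $D$ in a null set. Let $C$ be one of the others. Then $g$ is finite and analytic on $C$. Apply Lemma~\ref{transfer} on a cube in $C$ that meets $D$ in positive measure. At each generic $z\in Q$, the number $g(z)$ is the constant term of $F_\bW(z)$. By Lemma~\ref{coef} it equals $a(z)$ for some $a\in\cB_L^\K$. This set is countable, so a single $a$ agrees with $g$ on a set of positive measure, and hence on $C$.

Point 2 iterates the kind of construction used in \cite{GST}. It is trivial for $L=0$. Take $v,g_1,\dots,g_k\in\cB_{L-1}$ and put their approximating networks side by side. Every affine combination $y$ of these functions then lies in the closure of one architecture with $L-1$ hidden layers. Since
\[
e^y=\lim_{\lambda\to\infty}\tfrac12e^{2\lambda}\big(1+\tanh(y/2-\lambda)\big),
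\]
all the functions $\tanh y$ and $e^y$ lie in the closure of one architecture with $L$ hidden layers. Finally, locally uniformly,
\[
g_1\cdots g_k\,\varphi^{(k)}(v)=\lim_{\delta\to0}\delta^{-k}\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\varphi\Big(v+\delta\sum_{i\in I}g_i\Big),
\]
which uses $2^k$ copies of that architecture for every $\delta$. Linear combinations are again obtained side by side. $\blacksquare$

\medskip
For example, $xe^x$ is a limit of networks of bounded size. The functions $1/x$, $\log x$ and $\sqrt x$ are not, on any interval and at any depth, because they have no analytic extension to $\R$.

\subsection{A network is its own smallest approximation}
\begin{Thm}\label{minimal}
Let $W^0$ be a non-resonant network with $N^0$ units. Let $W_k$ be networks with $N$ units, with arbitrary graphs and weights, such that $F_{W_k}\to F_{W^0}$ on a set of positive measure. Then $N\ge N^0$. If $N=N^0$, the distance from $W_k$ to $[W^0]$ tends to zero.
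\end{Thm}
\paragraph{Proof}
Suppose not. Passing to a subsequence, the $W_k$ share one graph, and either $N<N^0$, or $N=N^0$ and the $W_k$ stay at distance at least $\gamma>0$ from $[W^0]$. Apply Lemma~\ref{transfer} with $g=F_{W^0}$. In the first case $\Omega$ is the whole weight space, and in the second it is defined by this distance condition. Include the weights $W^0$ in $\K$ and fix a generic $z\in Q$. By Lemma~\ref{coef}, the coordinates of $F_{W^0}$ and the functions $v_i$ belong to $\cR$. Let $u_j$ be the pre-activations of $W^0$, which are separated by Lemma~\ref{indep}.

\emph{Every true unit is present.} We claim that for each $j$ there is an $i$ such that $\bu_i$ is finite and $v_i$ is an odd integer multiple of $u_j$. We argue from the outputs backwards. Unit $j$ enters with a nonzero weight in a function $y$ that is either an output or the pre-activation of a later unit. In both cases $y\in\cR$. In the second case this is because, by induction, $y$ is a rational multiple of some $v_i$. Now
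\[
y=\text{affine function}+\sum_kw_k\tanh u_k,\qquad w_j\ne0,
\]
so $\nu_{u_j}(y)=-1$. Some generator of $\cR$ must therefore have negative valuation. By Lemma~\ref{poles}, it is a $\tanh v_i$ with $\bu_i$ finite and $v_i$ an odd multiple of $u_j$. This proves the claim.

Since the $u_j$ are separated, distinct $j$ give distinct $i$. Thus $N\ge N^0$, and we are in the second case. After relabelling, all $\bu_j$ are finite and $v_j=m_ju_j$ with $m_j$ odd. In particular the $v_j$ are separated.

\emph{The weights are finite.} Let $\omega$ be the vector of series weights entering a unit or an output. Then $\omega\cdot(1,z,\tanh\bu_1,\dots,\tanh\bu_N)$ is finite. Suppose that the largest monomial $\fm$ occurring in $\omega$ is greater than $1$. Dividing by $\fm$ and taking constant terms gives a nontrivial $\K$-linear relation between $1$, the coordinates of $z$, and the $\tanh v_j(z)$. As $z$ is generic, this is a relation between functions, contrary to Lemma~\ref{indep}.

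So $\bW$ is infinitesimally close to a real network $\bar W$ with weights in $\K$. Its pre-activations and outputs agree at $z$ with the $v_j$ and with $F_{W^0}$. By genericity they agree everywhere.

\emph{The multipliers are $\pm1$.} Fix $j$ and take $y$ as above. Computing it in both networks gives
\[
m\Big(\text{affine function}+\sum_kw_k\tanh u_k\Big)=\text{affine function}+\sum_k\bar w_k\tanh(m_ku_k),
\]
with $m\ne0$ and $w_j\ne0$. The left side has negative valuation for $\nu_{u_j}$, so $\bar w_j\ne0$. The right side then has negative valuation for $\nu_{m_ju_j}$, so $u_j$ is an odd integer multiple of $m_ju_j$. Hence $m_j=\pm1$.

After changes of sign, the two networks have the same units. By Lemma~\ref{indep} they have the same weights. So $\bar W\in[W^0]$, whereas $\bW$ is at distance at least $\gamma$ from $[W^0]$. This is a contradiction. $\blacksquare$

\section{Asymptotic properties of $\hat G_n$ and $\hat W_n$}
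For a graph $G$ with $N(G)$ units and $e(G)$ edges, let $U_n(G)$ be the infimum of $U_n(W)$ over \emph{all} real weights on $G$. Put
\[
\kappa(G)=N(G)+\frac{e(G)}{e(G)+1},
\]
which orders graphs by their number of units first and their number of edges second. Among all graphs with at most $\log n$ units, choose
\[
\hat G_n\in\arg\min_G\ \big\{U_n(G)+a_n\kappa(G)\big\}.
\]
We require
\[
a_n\to0,\qquad a_n/s_n\to\infty,\qquad\text{where } s_n=n^{2/r-1}(\log n)^7 .
\]
The choice $a_n=1/\log n$ works for every $r>2$.

Write $\Sigma_n=n^{-1}\sum_t\varepsilon_t\varepsilon_t^T$, $U_n^0=\log\det\Sigma_n$ and $\|g\|_n^2=n^{-1}\sum_t\|g(Z_t)\|^2$. The next lemma bounds overfitting with no restriction on the weights.

\begin{Lem}\label{overfit}
There are constants $c,C>0$ such that, almost surely for large $n$, every network with at most $\log n$ units satisfies
\[
U_n(W)\ge U_n^0-Cs_n+\log\big(1+c\|F_W-f\|_n^2\big).
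\]
\end{Lem}
\paragraph{Proof}
Let $\mathcal V$ be the set of unit vectors in $\R^n$ of the form $(\alpha\cdot f(Z_t)+F(Z_t))_{t\le n}$, where $\alpha\in\R^d$ and $F$ is a scalar network with at most $\log n$ units. Regard $f(Z_t)$ as $d$ further inputs. All these functions are then computed on one graph with $O(\log n)$ units and $O(\log^2n)$ weights.

A sigmoidal network with $p$ weights and $N$ units has pseudo-dimension $O(p^2N^2)$; see \cite{KM} and \cite[Theorem 14.2]{AB}. Here this is $V=O(\log^6n)$. A $[-1,1]$-valued class of pseudo-dimension $V$ has empirical $L^1$ covering number at most $e(V+1)(4e/\delta)^V$ at scale $\delta$ \cite[Theorem 18.4]{AB}. So, given the $Z_t$, the set $\mathcal V$ has a Euclidean $n^{-1/2}$-net of size $\exp(O(\log^7n))$.

Fix one coordinate $(\zeta_t)$ of the noise and truncate it at $n^{1/r}$. Almost surely for large $n$, this changes none of $\zeta_1,\dots,\zeta_n$. The truncated variables have mean $O(n^{1/r-1})$, which contributes $O(n^{1/r})$ to an inner product with a unit vector. Passing to the net also costs $O(n^{1/r})$. Hoeffding's inequality, a union bound over the net and the Borel--Cantelli lemma give
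\[
\sup_{g\in\mathcal V}\Big(\sum_t\zeta_tg_t\Big)^2\le C_1ns_n
\]
almost surely for large $n$.

Let $\mathcal E$ and $R$ be the $n\times d$ matrices with rows $\varepsilon_t^T$ and $(f-F_W)(Z_t)^T$. Let $\Pi$ be the orthogonal projection on the column space of $R$. Its unit vectors belong to $\mathcal V$, so $\|\Pi\mathcal E\|^2\le C_2ns_n$ in Frobenius norm. Therefore
\[
\Gamma_n(W)=\tfrac1n\mathcal E^T(I-\Pi)\mathcal E+M\succeq\Sigma_n-C_2s_nI+M,
\qquad M=\tfrac1n(\Pi\mathcal E+R)^T(\Pi\mathcal E+R),
\]
and $\mathrm{tr}\,M\ge\frac12\|F_W-f\|_n^2-C_2s_n$. For $A\succ0$ and $M\succeq0$ we have
\[
\log\det(A+M)\ge\log\det A+\log\big(1+\mathrm{tr}(A^{-1}M)\big).
\]
Apply this to $A=\Sigma_n-C_2s_nI$, using $\Sigma_n\to\Gamma_0$ and $s_n\to0$. $\blacksquare$

\medskip
Let $N_*(f)$ be the least $N$ such that $f(Z)$ is an almost sure limit of $F_{W_k}(Z)$ for networks $W_k$ with $N$ units. Put $N_*(f)=\infty$ if there is no such $N$.

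\begin{Thm}\label{stat}
\begin{enumerate}
\item For every $f$, $N(\hat G_n)\to N_*(f)$ almost surely.
\item Suppose that $f=F_{W^0}$ with $W^0$ non-resonant, and that $\E\|Z\|^3<\infty$. Let $G^0$ be the graph of nonzero weights of $W^0$. Almost surely for large $n$, $\hat G_n=G^0$ up to relabelling, and $U_n$ attains its infimum on $G^0$ at a point that is unique up to symmetry. Its representative $\hat W_n$ nearest to $W^0$ converges almost surely to $W^0$, and
\[
\sqrt n(\hat W_n-W^0)\stackrel{Law}{\longrightarrow}\mathcal N(0,I_0^{-1}),\qquad I_0=\E\big[J(Z)^T\Gamma_0^{-1}J(Z)\big],
\]
where $J$ is the Jacobian of $F_W$ at $W^0$ with respect to the weights of $G^0$.
\item In the setting of point 2, let $W_n^*$ be the generalized least squares estimator computed with $G^0$ and $\Gamma_0$, on a small fixed ball around $W^0$. Then $\sqrt n(\hat W_n-W_n^*)\to0$ in probability.
\end{enumerate}
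\end{Thm}
\paragraph{Proof}
Put $\Delta(W)=\E\sum_{i=1}^d\min\{1,(F_W-f)_i(Z)^2\}$. On a fixed graph, each class $\{(F_W-f)_i\}$ has finite pseudo-dimension. So the empirical version of $\Delta$ converges to $\Delta$ almost surely, uniformly in $W$. By Lemma~\ref{overfit}, for any set $\Omega$ of weights on a fixed graph,
\begin{equation}\label{gap}
\inf_\Omega\Delta>0\quad\Longrightarrow\quad\liminf_n\Big(\inf_\Omega U_n-U_n^0\Big)>0\quad\text{a.s.}
\end{equation}
Call $G$ \emph{adequate} if $\inf\Delta=0$ on $G$. Equivalently, $F_{W_k}(Z)\to f(Z)$ almost surely for some weights $W_k$ on $G$. In that case $F_{W_k}\to f$ at all sample points almost surely, so $U_n(G)\le U_n^0$.

\emph{Selection of the graph.} Suppose that $N_*(f)<\infty$. Let $\kappa_*$ be the least value of $\kappa$ on adequate graphs. Its integer part is $N_*(f)$, and for large $n$ the minimal criterion is at most $U_n^0+a_n\kappa_*$.

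Finitely many inadequate graphs have $\kappa\le\kappa_*$. They are eventually rejected, by (\ref{gap}) and $a_n\to0$. All graphs with $\kappa>\kappa_*$ have $\kappa\ge\kappa_*+\gamma$ for a fixed $\gamma>0$. By Lemma~\ref{overfit} their criterion is at least $U_n^0-Cs_n+a_n(\kappa_*+\gamma)$, so they are eventually rejected too. Thus $\hat G_n$ is eventually adequate, with $\kappa(\hat G_n)=\kappa_*$.

Suppose that $N_*(f)=\infty$, and fix $N$. By (\ref{gap}) there is $\gamma>0$ such that eventually $U_n(G)\ge U_n^0+\gamma$ for all graphs with at most $N$ units. Networks are dense in $L^2$ of the law of $Z$ \cite{Hor}. So some fixed network has $\lim(U_n(W)-U_n^0)<\gamma/2$, and its graph eventually beats all these graphs. This proves point 1.

Now let $f=F_{W^0}$ as in point 2. Since $Z$ has a density, Theorem~\ref{minimal} applies. An adequate graph has at least $N^0$ units. If it has exactly $N^0$, its weight space is closed and so contains a point of $[W^0]$. The graph then contains a relabelled copy of $G^0$. Hence $\kappa_*$ is attained only by copies of $G^0$.

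\emph{Existence and consistency.} Work on $G^0$ and fix $\delta>0$. By Theorem~\ref{minimal}, $\inf\Delta>0$ outside the $\delta$-balls centered at the points of $[W^0]$ supported on $G^0$. We have $U_n(W^0)=U_n^0$. So by (\ref{gap}), the infimum of $U_n$ is eventually attained, and only within these balls. Each such center is the image of $W^0$ under a symmetry preserving $G^0$ and $U_n$. It is therefore enough to study the ball around $W^0$.

\emph{Limit law.} The rest is the local argument of \cite{R1}. On the ball, $F_W(x)$ and its first derivatives in $W$ are $O(1+\|x\|)$, and its second derivatives are $O(1+\|x\|^2)$. By the moment assumptions and the uniform law of large numbers, $\Gamma_n(W)$ and its first two derivatives converge almost surely and uniformly to those of
\[
\Gamma(W)=\Gamma_0+\E\big[(F_W-f)(Z)(F_W-f)(Z)^T\big].
\]
The Hessian of $\log\det\Gamma(W)$ is continuous and equals $2I_0$ at $W^0$. By Lemma~\ref{indep} and analyticity, $I_0$ is positive definite. For small $\delta$, the cost $U_n$ is thus eventually strictly convex on the ball, which gives uniqueness. As $\delta$ is arbitrary, $\hat W_n\to W^0$ almost surely.

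The gradient of $U_n$ at $W^0$ is $-\frac2n\sum_tJ(Z_t)^T\Sigma_n^{-1}\varepsilon_t$. Taylor's formula and $\Sigma_n\to\Gamma_0$ give
\[
\sqrt n(\hat W_n-W^0)=I_0^{-1}\frac1{\sqrt n}\sum_{t=1}^nJ(Z_t)^T\Gamma_0^{-1}\varepsilon_t+o_P(1),
\]
and the central limit theorem yields point 2. The generalized least squares cost has the same limiting Hessian at $W^0$, and the same gradient with $\Gamma_0$ in place of $\Sigma_n$. So $W_n^*$ has the same expansion, which is point 3. $\blacksquare$

\medskip
For Gaussian noise, $I_0^{-1}$ is the Cram\'er--Rao bound of the model in which $G^0$ and $\Gamma_0$ are known. Theorems~\ref{closure} and~\ref{stat} also settle the misspecified case when $f$ is analytic on a connected open set carrying the law of $Z$: the selected size stays bounded if and only if every coordinate of $f$ is the restriction of an element of $\cA$.

It is essential to count units before weights. The non-resonant network
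\[
f(x)=\sum_{j=0}^2\tanh\big(2^j(x_1+x_2+x_3)\big)
\]
has $16$ weights, biases included. Insert one nearly linear unit that computes $x_1+x_2+x_3$ in the limit. This gives an adequate graph with $14$ weights. By Lemma~\ref{overfit}, a penalty of $a_n$ per weight eventually prefers this graph to the true one.

\section{Conclusion}
Diverging weights let a sigmoidal network cut its domain into finitely many pieces, multiply and exponentiate. They do not let it replace a non-resonant network by one with fewer units. For such networks the log-determinant cost is therefore efficient without knowledge of the depth, the widths, the connections or the noise covariance, and without any bound on the weights.

The limit theorems are for a fixed $f$, and we do not address the computation of the minimum. Two mathematical questions remain. Theorem~\ref{closure} does not say which partitions can occur. We also do not know whether Theorem~\ref{minimal} extends to all irreducible networks, including those that contain both $\tanh u$ and $\tanh3u$. The difficulty is that the identity $1/(1+\xi)=(1-\xi+\xi^2)/(1+\xi^3)$ lets one unit supply the poles of both.

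\end{document}
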